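# SMOOTHING LIPSCHITZ MAPPINGS WITHIN THEIR FANS: A REFLEXIVITY CRITERION FOR SPACES WITH AN UNCONDITIONAL FINITE-DIMENSIONAL DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $F$ be a locally Lipschitz mapping from an open subset of a Banach space $X$ into a Banach space $Y$. We ask whether $F$ can be approximated by $C^1$ mappings whose derivatives are, up to an arbitrarily small error in operator norm, linear selections of the strict prederivatives of $F$. When $X$ has an unconditional finite-dimensional decomposition, this is possible for all $Y$ and $F$ if and only if $X$ is reflexive. When $Y$ is an absolute Lipschitz retract, it is possible on every separable reflexive $X$. The first part of the paper proves the smoothing theorem; the second constructs a counterexample on $c_0$.

**Introduction.** There are two natural ways to assign a substitute for a derivative to a Lipschitz mapping. Ioffe [11] takes, for each direction, the closed convex hull of the difference quotients near the given point. This produces a fan, the strict $\varepsilon$-prederivative. Warga [20] approximates the mapping by smooth ones and collects their derivatives in a derivate container. Ioffe compares the two constructions in [11, 9.9 and 11.17], and the question at the origin of his paper is how well sets of linear operators can describe a Lipschitz mapping between Banach spaces.

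In finite dimensions, convolution connects the two constructions, because the derivatives of a mollified mapping are linear selections of the fan. Any closed convex condition on the increments, such as a Lipschitz bound, strong monotonicity or the hypothesis of the nonsmooth inverse mapping theorem, therefore survives smoothing. Refined results for real functions can be found in [4].

In infinite dimensions, convolution gives only Gâteaux differentiability [8], [13]. Fréchet smoothness is obtained by other methods, which go back to Moulis [18]. Hájek and Johanis [9], [10] proved that, on several large classes of spaces, Lipschitz mappings have smooth approximations whose Lipschitz constant is larger by at most a fixed factor. The constant can be essentially preserved in special situations. These include real functions on Hilbert space [2], [15] (see also [6]), mappings on $c_0$ with its usual norm [9], and mappings on suitably normed spaces having both a separating polynomial and an unconditional decomposition [19, Theorem 8.1].

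For vector-valued mappings these results control the size of the derivative but not its position. The basic constructions, recalled in §2, produce derivatives of finite rank, even when every linear selection of the fan is invertible.

We show that control of the whole fan depends on the geometry of the domain space. Suppose that $X$ has an unconditional finite-dimensional decomposition. Then *all locally Lipschitz mappings from open subsets of $X$ into arbitrary Banach spaces can be smoothed within their fans if and only if $X$ is reflexive* (Theorem 7.1). This covers separable Hilbert space and $L_p[0,1]$, $1<p<\infty$, with any equivalent norm. If the range space is an absolute Lipschitz retract, for instance a finite-dimensional space, then the positive assertion holds on every separable reflexive space (Theorem 3.6). In these cases fans and derivate containers agree up to convexification and an arbitrarily small error. On $c_0$ they do not agree, although smoothing with the same Lipschitz constant is always possible there.

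Chapter 1 contains the positive results. We first construct approximations whose derivatives miss the fan by compact operators, and then remove the compact errors by averaging. The averaging is related to Mazur's theorem and to the repeated averages of [1], but its weights must depend smoothly on the point. Applications, including approximation by diffeomorphisms, are given in §4.

Chapter 2 contains the counterexample. In §5 we represent, approximately, the derivatives of a hypothetical smoothing by measures. In §6 we construct a curve along which these measures give the wrong increment. The characterization of reflexivity follows in §7.

**Notation.** All spaces are real Banach spaces, and $k\in\{1,2,\dots,\infty\}$.

$C^k$ refers to Fréchet derivatives;

$B_X$ is the closed unit ball of $X$;

$U(x,r)$ and $B(x,r)$ are the open and closed balls of radius $r$ about $x$;

$\operatorname{Lip} f$ is the Lipschitz constant of $f$;

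$\partial_h f$ is the derivative of $f$ in the direction $h$;

a *bump* is a nonzero real function with bounded support;

distances between operators are taken in the operator norm.

## 1. SMOOTHING ON REFLEXIVE SPACES

**1. Prederivatives and their linear selections.** Let $\Omega\subset X$ be open and let $F:\Omega\to Y$ be locally Lipschitz.

1.1. DEFINITION. For a convex open set $V\subset\Omega$ put
$$D_VF(h)=\overline{\operatorname{conv}}\,\{t^{-1}(F(x+th)-F(x)) : t>0,\ x\in V,\ x+th\in V\}.$$
For $V=U(z,\varepsilon)$ this is the *strict $\varepsilon$-prederivative* $D^0_\varepsilon F(z)$ of [11, 9.6, 9.7]. We write $\mathfrak S_\varepsilon F(z)$ for the set of its *linear selections*, that is, of bounded operators $A$ such that $Ah\in D^0_\varepsilon F(z)(h)$ for all $h$. This set is convex and increases with the ball $U(z,\varepsilon)$.

1.2. DEFINITION. A *gauge* on $\Omega$ is a continuous function $\varepsilon:\Omega\to(0,\infty)$ with $U(x,\varepsilon(x))\subset\Omega$ for all $x$. We say that $F$ is *$C^k$-smoothable within its fans* if for every gauge there is $G\in C^k(\Omega,Y)$ such that
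$$\|G(x)-F(x)\|<\varepsilon(x),\qquad \operatorname{dist}\big(G'(x),\mathfrak S_{\varepsilon(x)}F(x)\big)<\varepsilon(x)\qquad(x\in\Omega).$$

The corresponding statement for Gâteaux derivatives follows from the infinite convolution used in [8] and [13].

1.3. PROPOSITION. *Let $X$ be separable, let $F:X\to Y$ be $1$-Lipschitz, and let $r>0$. There is a $1$-Lipschitz, everywhere Gâteaux differentiable $f:X\to Y$ such that $\|f-F\|\le r$, $f'(x)\in\mathfrak S_rF(x)$ for all $x$, and $x\mapsto f'(x)h$ is uniformly continuous for each $h$.*

PROOF. Take vectors $v_i$ with dense span and $\sum\|v_i\|<r$. Put $f(x)=\mathbb E\,F(x+\sum s_iv_i)$, where the $s_i$ are independent and uniform on $[0,1]$. If $F_i$ denotes the same average with the $i$th term omitted, then
$$\partial_{v_i}f(x)=F_i(x+v_i)-F_i(x),$$
which is Lipschitz in $x$. Hence, for $h$ in the span of the $v_i$, the derivative $\partial_hf(x)$ exists, is linear in $h$ and is Lipschitz in $x$.

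Since $f$ is $1$-Lipschitz, density gives Gâteaux differentiability and the uniform continuity. For small $t$, the quotient $t^{-1}(f(x+th)-f(x))$ is an average of difference quotients of $F$ in $U(x,r)$. Thus $f'(x)h\in D^0_rF(x)(h)$. ∎

**2. Approximation with compact derivatives.** This section collects known constructions in the form we need. Throughout it, $X$ is separable and has a Lipschitz $C^k$ bump. Translating and scaling the bump, and composing it with a real function, we get a Lipschitz $C^k$ function $b:X\to[0,1]$ which equals $1$ near the origin and vanishes outside $B_X$.

2.1. LEMMA. *Every open cover of an open set $\Omega\subset X$ admits a locally finite partition of unity $(\varphi_i)_{i\ge1}$ on $\Omega$ by Lipschitz $C^k$ functions, each supported in a member of the cover.*

*Suppose that $H:\Omega\to Y$, $G_i\in C^k(X,Y)$ and $\rho_i>0$ satisfy*
$$\|G_i-H\|\le 2^{-i}\rho_i/(1+\operatorname{Lip}\varphi_i)\quad\text{on }\operatorname{supp}\varphi_i .$$
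*Put $G=\sum\varphi_iG_i$. Then $G'(x)-\sum\varphi_i(x)G_i'(x)$ has finite rank. Both its norm and $\|G(x)-H(x)\|$ are at most $\max\{\rho_i: x\in\operatorname{supp}\varphi_i\}$.*

PROOF. Choose countably many translated and scaled copies $b_i$ of $b$, supported in members of the cover, such that the interiors of the sets $\{b_i=1\}$ cover $\Omega$. Put $\varphi_i=b_i\prod_{j<i}(1-b_j)$. Since $\sum\varphi_i'=0$ on $\Omega$, the operator in question is
$$h\mapsto\sum_i\langle\varphi_i'(x),h\rangle\,(G_i(x)-H(x)).$$
The estimates follow. ∎

2.2. DEFINITION. The pair $(X,Y)$ has *property $(A_k)$* if $X$ is separable, $X$ has a Lipschitz $C^k$ bump, and there is a constant $C$ with the following property. Every $L$-Lipschitz mapping $X\to Y$ is a uniform limit of $CL$-Lipschitz $C^k$ mappings whose derivative at each point is a compact operator.

This property does not depend on the choice of equivalent norms.

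Recall that $Y$ is an *absolute Lipschitz retract* if Lipschitz mappings into $Y$ extend from subsets of metric spaces with at most a fixed multiplicative increase of the constant. Finite-dimensional spaces, $c_0$, $\ell_\infty$ and $C(T)$ with $T$ compact metric are examples [3, Chapter 1].

2.3. PROPOSITION. *Let $X$ be separable and have a Lipschitz $C^k$ bump. Then $(X,Y)$ has property $(A_k)$ if either*

(a) *$X$ has an unconditional finite-dimensional decomposition, or*

(b) *$Y$ is an absolute Lipschitz retract.*

PROOF. Let $f:X\to Y$ be $L$-Lipschitz.

(a) We follow the method of [18] and [10]. Write $x=\sum x_n$ with $x_n\in X_n$, and renorm $X$ so that $\|\sum a_nx_n\|\le\sup|a_n|\,\|x\|$. Put $E_n=X_1+\dots+X_n$, $Q_nx=\sum_{i\ge n}x_i$, and
$$\psi(x)=\sum_n\big(1-b(Q_nx)\big)x_n .$$
The sum is locally finite, so $\psi$ is $C^k$ and locally takes its values in some $E_n$. If $n_0$ is the first index with $\|Q_{n_0}x\|\le1$, then $b$ and $b'$ vanish at $Q_nx$ for $n<n_0$. Therefore $\|x-\psi(x)\|\le1$ and
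$$\|\psi'(x)h\|=\Big\|\sum_n(1-b(Q_nx))h_n-\sum_{n\ge n_0}\langle b'(Q_nx),Q_nh\rangle x_n\Big\|\le(1+\operatorname{Lip}b)\|h\|.$$

Given $\alpha>0$, let $\xi_n\in E_n$ be independent random vectors with $C^\infty$ densities on $E_n$ and $\|\xi_n\|\le2^{-n}\alpha$. The mapping $\tilde f(x)=\mathbb E f(x+\sum\xi_n)$ is $L$-Lipschitz, and its restriction to every $E_n$ is $C^\infty$. Hence $g(x)=\tilde f(\alpha\psi(x/\alpha))$ is $C^k$ and has derivatives of finite rank. Moreover, $\operatorname{Lip}g\le(1+\operatorname{Lip}b)L$ and $\|g-f\|\le2L\alpha$.

(b) This is the argument of [10], as presented in [12, Proposition 3.5]. By [10], there is a bi-Lipschitz embedding $\Phi$ of $X$ into a space $c_0(\Gamma)$ whose coordinates are $C^k$ functions. By [9], every Lipschitz mapping from $c_0(\Gamma)$ into a Banach space is a uniform limit of $C^\infty$ mappings which have no larger Lipschitz constant and locally depend on finitely many coordinates. Apply this to a Lipschitz extension of $f\circ\Phi^{-1}$ and compose with $\Phi$. The resulting mappings are $C^k$ and have derivatives of finite rank. ∎

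**3. The smoothing theorem.** In 3.1–3.5 we assume that $X$ is reflexive and that $(X,Y)$ has property $(A_k)$ with constant $C$. We fix $r,\delta>0$ and a $1$-Lipschitz, Gâteaux differentiable mapping $f:X\to Y$ such that $f'(\cdot)h$ is uniformly continuous for each $h$. Put
$$\mathfrak J(x)=\operatorname{conv}\{f'(u):\|u-x\|<r\}.$$

3.1. DEFINITION. Let $\rho>0$ and let $S\subset X$ be finite. Consider a pair $(G,A)$, where $G\in C^k(X,Y)$ and $A$ is a norm continuous operator-valued mapping with $A(x)\in\mathfrak J(x)$. Its *defect* is $R=G'-A$. The pair is a *$(\rho,S)$-approximation* if, for all $x\in X$,

(i) $\|G(x)-f(x)\|\le\rho$;

(ii) $R(x)$ is compact and $\|R(x)\|\le2C+\rho$;

(iii) $\|R(x)v\|\le\rho$ for $v\in S$.

The arithmetic mean of finitely many $(\rho,S)$-approximations is again one.

3.2. LEMMA. *There is a $(\rho,S)$-approximation for every $\rho$ and $S$.*

PROOF. Let $S=\{v_1,\dots,v_p\}$. For $t>0$ and continuous $g$ put
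$$Mg(x)=\int_{[0,1]^p}g\Big(x+t\sum s_jv_j\Big)\,ds .$$
For $v\in S$ the derivative $\partial_vMg$ exists, and
$$\|\partial_vMg\|\le2t^{-1}\sup\|g\|.\tag{1}$$
Fix $t$ so small that $\|Mf-f\|\le\rho/4$ and $\|\partial_vMf-f'(\cdot)v\|\le\rho/4$ on $X$ for all $v\in S$.

Take a partition of unity $(\varphi_i)$ on $X$ as in 2.1, and points $x_i$, such that $\operatorname{supp}\varphi_i\subset U(x_i,r)$ and the operators $A_i=f'(x_i)$ satisfy
$$\|(f'(x)-A_i)v\|\le\rho/4\qquad(x\in\operatorname{supp}\varphi_i,\ v\in S).$$
The mapping $f-A_i$ is $2$-Lipschitz. For any $\alpha_i>0$ there is therefore a $2C$-Lipschitz $C^k$ mapping $g_i$ with compact derivatives such that $\|A_i+g_i-f\|\le\alpha_i$.

Put $G_i=M(A_i+g_i)$. Then $\|G_i-Mf\|\le\alpha_i$. The operator $G_i'(x)-A_i$ is an average of the norm continuous function $g_i'$, so it is compact and has norm at most $2C$. If $2\alpha_i/t\le\rho/4$, then (1) gives
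$$\|(G_i'(x)-A_i)v\|\le3\rho/4\qquad(x\in\operatorname{supp}\varphi_i,\ v\in S).$$
Take the $\alpha_i$ also small enough for 2.1 to apply with $H=Mf$ and $\rho_i=\rho/4$. Then $(\sum\varphi_iG_i,\sum\varphi_iA_i)$ is the required pair. ∎

It remains to pass from finitely many directions to the whole unit ball.

3.3. DEFINITION. A weakly compact set $K\subset B_X$ is *good* if for all $\rho$ and $S$ there is a $(\rho,S)$-approximation whose defect satisfies
$$\|R(x)h\|\le\delta+\rho\qquad(x\in X,\ h\in K).$$
By 3.2, the empty set is good. For a finite set $\mathcal T$ of compact operators put
$$K[\mathcal T]=\{h\in K:\|Th\|\ge\delta/2\text{ for some }T\in\mathcal T\}.$$
This set is weakly compact, since compact operators are weak-to-norm continuous on $B_X$.

3.4. LEMMA. *Suppose that $K$ is not good. Let $S_0\subset X$ be finite and $0<\rho_0\le1$. Then $K[\mathcal T]$ is not good for some finite set $\mathcal T$ of compact operators satisfying*
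$$\|T\|\le2C+1,\qquad\|Tv\|\le\rho_0\qquad(T\in\mathcal T,\ v\in S_0).\tag{2}$$

PROOF. Assume that $K[\mathcal T]$ is good for all such $\mathcal T$. We show that $K$ is good. It is enough to consider $\rho\le\rho_0$ and $S\supset S_0$.

We construct $(\rho/2,S)$-approximations with defects $R^1,R^2,\dots$ such that, for $x\in X$ and $h\in K$,
$$\|R^i(x)h\|>\delta\ \text{ for some }i<j\quad\Longrightarrow\quad\|R^j(x)h\|\le\delta+\rho/2.\tag{3}$$
The first is supplied by 3.2. Suppose that $j-1$ of them have been constructed. Cover $X$ by open sets on which each of $R^1,\dots,R^{j-1}$ has oscillation at most $\delta/2$. Take a subordinate partition of unity $(\varphi_m)$ as in 2.1, and choose $x_m$ in a member of the cover containing $\operatorname{supp}\varphi_m$. The set
$$\mathcal T_m=\{R^i(x_m):i<j\}$$
satisfies (2), so $K[\mathcal T_m]$ is good.

Put $\alpha_m=2^{-m}(\rho/4)/(1+\operatorname{Lip}\varphi_m)$. Choose an $(\alpha_m,S)$-approximation $(G_m,A_m)$ whose defect satisfies $\|R_m(x)h\|\le\delta+\alpha_m$ for all $x\in X$ and $h\in K[\mathcal T_m]$. By 2.1, the pair $(\sum\varphi_mG_m,\sum\varphi_mA_m)$ is a $(\rho/2,S)$-approximation, and its defect $R^j$ satisfies
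$$\Big\|R^j-\sum_m\varphi_mR_m\Big\|\le\rho/4 .$$
If the premise of (3) holds, then $h\in K[\mathcal T_m]$ for every $m$ with $\varphi_m(x)\ne0$. This proves (3).

For given $x\in X$ and $h\in K$, (3) shows that $\|R^j(x)h\|>\delta+\rho/2$ for at most one $j$. The defect $R$ of the mean of the first $N$ approximations therefore satisfies
$$\|R(x)h\|\le\delta+\rho/2+(2C+1)/N .$$
Taking $N$ large, we see that $K$ is good. ∎

3.5. PROPOSITION. *The ball $B_X$ is good.*

PROOF. Suppose it is not, and let $(v_n)$ be dense in $X$. Starting with $K_0=B_X$, apply 3.4 with $S_0=\{v_1,\dots,v_n\}$ and $\rho_0=1/n$. We obtain sets $K_n=K_{n-1}[\mathcal T_n]$, none of which is good.

These sets are nonempty, weakly compact and decreasing, so they have a common point $h$. Choose $T_n\in\mathcal T_n$ with $\|T_nh\|\ge\delta/2$. By (2), the sequence $(T_n)$ is bounded and tends to zero on a dense set. Hence $T_nh\to0$, a contradiction. ∎

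3.6. THEOREM (SMOOTHING THEOREM). *Let $X$ be separable and reflexive. Assume that $X$ has an unconditional finite-dimensional decomposition, or that $Y$ is an absolute Lipschitz retract. Then every locally Lipschitz mapping from an open subset of $X$ into $Y$ is $C^1$-smoothable within its fans. It is $C^k$-smoothable within its fans if, in addition, $X$ has a Lipschitz $C^k$ bump.*

In particular, we can take $k=\infty$ and any $Y$ when $X$ is a separable Hilbert space.

PROOF. Since $X^*$ is separable, $X$ has an equivalent norm which is $C^1$ away from the origin [5, Chapter II], and hence a Lipschitz $C^1$ bump. Thus in all cases $(X,Y)$ has property $(A_k)$ by 2.3.

First let $F$ be Lipschitz on all of $X$, and normalize it so that $\operatorname{Lip}F\le1$. Take $f$ from 1.3, with a radius at most $r$ and as small as we please. Then $\mathfrak J(x)\subset\mathfrak S_{2r}F(x)$. Applying 3.5 and renaming the constants, we find for any $r,\alpha>0$ a mapping $G\in C^k(X,Y)$ such that
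$$\|G-F\|\le\alpha,\qquad\operatorname{dist}(G'(x),\mathfrak S_rF(x))\le r\qquad(x\in X).\tag{4}$$

Now let $F:\Omega\to Y$ be locally Lipschitz, and let $\varepsilon(\cdot)$ be a gauge. For $z\in\Omega$ choose $r_z>0$ such that $F$ is Lipschitz on $B(z,2r_z)\subset\Omega$ and $\varepsilon>2r_z$ on $U(z,r_z)$. Let $F_z$ be the composition of $F$ with the radial retraction of $X$ onto $B(z,2r_z)$. It is Lipschitz on $X$, and
$$\mathfrak S_{r_z}F_z(x)=\mathfrak S_{r_z}F(x)\subset\mathfrak S_{\varepsilon(x)}F(x)\qquad(x\in U(z,r_z)).$$

Take a partition of unity as in 2.1 with $\operatorname{supp}\varphi_i\subset U(z_i,r_{z_i})$. Apply (4) to $F_{z_i}$ with $r=r_{z_i}$ and $\alpha=2^{-i}r_{z_i}/(1+\operatorname{Lip}\varphi_i)$, and call the result $G_i$. By 2.1 and the convexity of $\mathfrak S_{\varepsilon(x)}F(x)$, the mapping $G=\sum\varphi_iG_i$ satisfies the inequalities of 1.2. ∎

**4. Applications.** In this section $X$, $Y$ and $k$ satisfy the assumptions of 3.6. A set-valued mapping $\mathcal A$ is called a *prefan* if it is positively homogeneous, has closed convex values, and $0\in\mathcal A(0)$ [11, 1.1].

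4.1. COROLLARY. *Let $\Omega\subset X$ be convex and open, let $F:\Omega\to Y$ be Lipschitz, and let $\mathcal A$ be a prefan such that*
$$F(x+h)-F(x)\in\mathcal A(h)\qquad(x,\,x+h\in\Omega).\tag{5}$$
*For every gauge $\varepsilon(\cdot)$ and every $\eta>0$ there is $G\in C^k(\Omega,Y)$ with $\|G(x)-F(x)\|<\varepsilon(x)$ such that $G'(x)h$ and $G(x+h)-G(x)$, whenever defined, belong to $\mathcal A(h)+\eta\|h\|B_Y$.*

PROOF. By (5), $D^0_{\varepsilon(x)}F(x)(h)\subset\mathcal A(h)$. Apply 3.6 with the gauge $\min(\varepsilon,\eta/2)$, and integrate along segments. ∎

4.2. REMARK. With $\mathcal A(h)=(\operatorname{Lip}F)\|h\|B_Y$ we obtain $\operatorname{Lip}G\le\operatorname{Lip}F+\eta$ in the given norms, without renorming. For $F$ Lipschitz on $X$, Theorem 3.6 also bounds the Lipschitz constant of $G$ on each ball $B(x,r)$ by $\eta$ plus that of $F$ on $B(x,r+\eta)$. For $Y=\mathbb R$ this is the hypothesis of [6, Theorem 1.4] on approximation with prescribed boundary values. That theorem therefore applies, with $k=1$, to every separable reflexive space.

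The two conditions in the next corollary say that the constants $C^*(\mathcal A)$ and $C(\mathcal A)$ of [11] are at least $c$.

4.3. COROLLARY. *In the situation of 4.1, suppose that for some $c>0$*

(a) *$\|y\|\ge c\|h\|$ whenever $y\in\mathcal A(h)$;*

(b) *$\inf_{\|h\|\le1}\sup_{y\in\mathcal A(h)}\langle y^*,y\rangle\le-c$ whenever $\|y^*\|=1$.*

*Then $F(\Omega)$ is open, and for every gauge there is a bi-Lipschitz $C^k$ diffeomorphism $G$ of $\Omega$ onto $F(\Omega)$ with $\|G(x)-F(x)\|<\varepsilon(x)$.*

PROOF. Put $d(x)=\min(1,\operatorname{dist}(x,X\setminus\Omega))$. We may assume that $\varepsilon\le cd/4$. Take $G$ from 3.6. It is Lipschitz, and by (a),
$$\|G(x)-G(u)\|\ge\tfrac c2\|x-u\|.\tag{6}$$
By (a) and (b), both $G'(x)$ and its adjoint are bounded below by $c/2$. Hence $G$ is a diffeomorphism onto an open set.

The intersection of $G(U(x,d(x)))$ with the ball $U(G(x),cd(x)/2)$ is open. By (6) and completeness it is also closed in that ball, so it is the whole ball. In particular $F(x)\in G(\Omega)$.

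Conversely, let $\|y-F(x)\|<cd(x)/2$, and take mappings $G_n$ of the same kind converging uniformly to $F$. For large $n$ the points $x_n=G_n^{-1}(y)$ exist, and $\limsup\|x_n-x\|<d(x)$ by (6). Since $F(x_n)\to y$, condition (a) makes $(x_n)$ a Cauchy sequence. Its limit lies in $\Omega$ and is mapped by $F$ to $y$. Thus $F(\Omega)$ is open and contains $G(\Omega)$. ∎

4.4. DEFINITION. Following [20], with no compactness requirement, we call an increasing family $(\Lambda^\varepsilon)_{\varepsilon>0}$ of closed sets of operators a *derivate container* for $F$ at $z$ if the following holds. There are $C^1$ mappings $G_i$ converging to $F$ uniformly near $z$ such that, for each $\varepsilon$, there are $i_0$ and $r>0$ with $G_i'(x)\in\Lambda^\varepsilon$ for $i\ge i_0$ and $x\in U(z,r)$. Only small values of $\varepsilon$ need be considered.

Integration along segments shows that then $D^0_rF(z)(h)\subset\overline{\operatorname{conv}}\,\Lambda^\varepsilon h$ for small $r$. The next corollary says that this lower bound is attained up to $\varepsilon$.

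4.5. COROLLARY. *If $F$ is Lipschitz near $z$, then the sets*
$$\Lambda^\varepsilon=\{A:\operatorname{dist}(A,\mathfrak S_\varepsilon F(z))\le\varepsilon\}$$
*form a derivate container for $F$ at $z$.*

PROOF. Take $G_i$ from 3.6 with a gauge at most $1/i$. Then $G_i'(x)\in\Lambda^\varepsilon$ when $\|x-z\|<\varepsilon/2$ and $i>2/\varepsilon$. ∎

## 2. AN OBSTRUCTION IN $c_0$

In §§5 and 6, $B$ is the closed unit ball of $c_0$, $(e_m)$ is the usual basis, and
$$q_n(z)=\sup_{m\ge n}|z_m|.$$
The space $Y$ is the Lipschitz-free space over $B$ (see [8]), and $F:B\to Y$ is the canonical mapping. Thus $F(z)$ is evaluation at $z$ on the space of Lipschitz functions on $B$ vanishing at $0$, and $Y$ is the closed span of $F(B)$ in the dual of that space.

The mapping $F$ is $1$-Lipschitz. Every Lipschitz function $\varphi$ on $B$ defines a functional on $Y$, of norm $\operatorname{Lip}\varphi$, by
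$$\langle\varphi,F(z)\rangle=\varphi(z)-\varphi(0).$$
If $\varphi_n\to\varphi$ pointwise with bounded Lipschitz constants, then $\langle\varphi_n,y\rangle\to\langle\varphi,y\rangle$ for all $y\in Y$.

**5. Measures associated with operators.** The first lemma is a variant, for operators on $c_0$, of Kalton's lemma on weakly null sequences in free spaces [14].

5.1. LEMMA. *Let $T:c_0\to Y$ be a bounded operator and $\tau>0$. Then*
$$\alpha_n=\sup\{|\langle\varphi,Te_m\rangle| : m\ge1,\ \operatorname{Lip}\varphi\le1,\ \varphi=0\text{ on }\{q_n\le\tau\}\}$$
*tends to zero.*

PROOF. The sequence is nonincreasing. Suppose that $\alpha_n>c>0$ for all $n$. For fixed $m$ the supremum over $\varphi$ does tend to zero, because $Te_m$ is a limit of finite combinations of evaluations, and each finite set lies in $\{q_n\le\tau\}$ for large $n$.

Put $\chi(s)=\max(0,1-s/\tau)$ and $L=1+1/\tau$. If $\varphi$ is one of the functions above, then $|\varphi|\le1$. The products $\varphi\cdot\chi(q_N)$ are therefore $L$-Lipschitz, and they tend to $\varphi$ pointwise as $N\to\infty$.

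We can thus choose inductively $n_1<n_2<\cdots$, distinct $m_i$, and $1$-Lipschitz functions $\varphi_i$ vanishing on $\{q_{n_i}\le\tau\}$, such that
$$\psi_i=\varphi_i\cdot\chi(q_{n_{i+1}})\quad\text{satisfies}\quad\langle\psi_i,Te_{m_i}\rangle>c.$$
The sets $\{\psi_i\ne0\}\subset\{q_{n_i}>\tau>q_{n_{i+1}}\}$ are disjoint, so every finite sum $\sum\pm\psi_i$ is $2L$-Lipschitz. Averaging over independent signs $s_i$ gives
$$Nc<\mathbb E\Big\langle\sum_{i\le N}s_i\psi_i,\ T\sum_{i\le N}s_ie_{m_i}\Big\rangle\le2L\|T\|$$
for every $N$, which is impossible. ∎

5.2. COROLLARY. *Let $\sigma>0$, and let $(\varphi_m)$ be uniformly Lipschitz on $B$. If $\varphi_m$ is $\eta$-Lipschitz on the slab $\{z\in B:|z_m|\le\sigma\}$ for each $m$, then*
$$\limsup_m|\langle\varphi_m,Te_m\rangle|\le\eta\|T\|.$$

PROOF. Let $\pi_m$ truncate the $m$th coordinate to $[-\sigma,\sigma]$. Then $\varphi_m\circ\pi_m$ is $\eta$-Lipschitz, while $\varphi_m-\varphi_m\circ\pi_m$ vanishes on $\{q_m\le\sigma\}$. Apply 5.1 to the latter function. ∎

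Let $\mathcal C$ be the algebra of $C^\infty$ functions of finitely many coordinates, and fix a free ultrafilter $\mathcal U$ on $\mathbb N$.

5.3. PROPOSITION. *For each bounded operator $T:c_0\to Y$ there is a signed Borel measure $\nu_T$ on $B$ such that*
$$\int\beta\,d\nu_T=\lim_{m,\mathcal U}\langle z_m\beta,Te_m\rangle\qquad(\beta\in\mathcal C).$$
*It depends linearly on $T$, and $\|\nu_T\|\le\|T\|$.*

PROOF. On the slab $|z_m|\le\sigma$, the function $z_m\beta(z)$ has Lipschitz constant at most $\sup_B|\beta|+\sigma\operatorname{Lip}(\beta|_B)$. By 5.2, with $\sigma$ arbitrarily small, the limit is bounded in absolute value by $\|T\|\sup_B|\beta|$. The Stone–Weierstrass and Riesz theorems give a unique representing measure $\nu_T$ on the compact cube $[-1,1]^{\mathbb N}$. We must show that it is carried by $B$.

Fix $\tau>0$. The set $\{q_n>\tau\}$ is open in the cube. Its $|\nu_T|$-measure is therefore at most the supremum of $|\int\beta\,d\nu_T|$ over those $\beta\in\mathcal C$ which, on the cube, satisfy $|\beta|\le1$ and vanish outside this set.

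For such a $\beta$, replace the factor $z_m$ by its truncation to $[-\sigma,\sigma]$. By 5.2, the limit does not change. For small $\sigma$ the new product is $2$-Lipschitz, and it vanishes on $\{q_n\le\tau\}$. Thus $|\nu_T|\{q_n>\tau\}\le2\alpha_n\to0$. Since $\tau$ is arbitrary, $|\nu_T|$-almost every sequence tends to zero. ∎

5.4. PROPOSITION. *Suppose that*
$$Tv\in D^0_1F(0)(v)+\varepsilon\|v\|B_Y\qquad(v\in c_0).\tag{7}$$
*Let $h\in B$ have finite support, let $\varphi:c_0\to\mathbb R$ be $L$-Lipschitz, and let $\omega$ be a bounded continuous function on $c_0$. If $|\partial_h\varphi-1|\le\omega$ almost everywhere on every line in the direction $h$, then*
$$\langle\varphi,Th\rangle\ge1-(3+2L)\varepsilon-\int\omega\,d|\nu_T|.$$

PROOF. If all difference quotients of a Lipschitz function $\psi$ in the direction $v$ equal $a$, then (7) gives
$$|\langle\psi,Tv\rangle-a|\le\varepsilon\|v\|\operatorname{Lip}\psi.\tag{8}$$

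We first show that every $\psi\in\mathcal C$ which is Lipschitz on $c_0$ satisfies
$$\Big|\langle\psi,Th\rangle-\int\partial_h\psi\,d\nu_T\Big|\le2\varepsilon\operatorname{Lip}\psi.\tag{9}$$
Take $m$ beyond the support of $h$ and beyond the coordinates on which $\psi$ depends. The function $\psi_m(z)=\psi(z-z_mh)$ is constant in the direction $h+e_m$, and $\operatorname{Lip}\psi_m\le2\operatorname{Lip}\psi$. By (8),
$$|\langle\psi_m,Th\rangle+\langle\psi_m,Te_m\rangle|\le2\varepsilon\operatorname{Lip}\psi.$$
The first term tends to $\langle\psi,Th\rangle$, since $\psi_m\to\psi$ pointwise. For the second, Taylor's formula gives
$$\psi_m=\psi-z_m\partial_h\psi+z_m^2\zeta_m,$$
where the $\zeta_m$ are uniformly bounded and uniformly Lipschitz on $B$. We have $\langle\psi,Te_m\rangle\to0$, because $(e_m)$ is weakly null. The remainder has Lipschitz constant $O(\sigma)$ on the slab $|z_m|\le\sigma$, so its contribution tends to zero by 5.2. Passing to the limit along $\mathcal U$ proves (9).

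Applying (8) and (9) to the function $z_1$ and the direction $e_1$, we obtain $\nu_T(B)\ge1-3\varepsilon$.

Finally, let $P_N$ be the projection onto the first $N$ coordinates, with $N$ so large that $P_Nh=h$. Mollify $\varphi\circ P_N$ and $\omega\circ P_N$ in these coordinates with the same smooth probability kernel of radius $1/N$. The resulting functions $\varphi_N,\omega_N\in\mathcal C$ converge pointwise to $\varphi,\omega$. They satisfy $\operatorname{Lip}\varphi_N\le L$ and $|\partial_h\varphi_N-1|\le\omega_N$. By (9),
$$\langle\varphi_N,Th\rangle\ge1-3\varepsilon-2L\varepsilon-\int\omega_N\,d|\nu_T|.$$
Let $N\to\infty$ and use dominated convergence. ∎

**6. The counterexample.** We use a curve whose parameter can be read, locally, from arbitrarily distant coordinates. A point $z$ distributed according to $\nu_{G'(x)}$ will be very small in some group of these coordinates, and its earlier coordinates will tell us which of them to read. This yields a test function which is uniformly small but which, after smoothing, increases at nearly unit rate along the curve.

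6.1. THEOREM. *Let $\varepsilon=1/100$ and $0<r\le1$. There is no $C^1$ mapping $G:U(0,r)\to Y$ such that*
$$\|G(x)-F(x)\|\le\varepsilon r,\qquad G'(x)h\in D^0_1F(0)(h)+\varepsilon\|h\|B_Y$$
*for all $x\in U(0,r)$ and $h\in c_0$.*

PROOF. Suppose that $G$ exists, and write $\nu_x=\nu_{G'(x)}$. By 5.3, $\|\nu_x\|\le2$, and $x\mapsto\nu_x$ is continuous in total variation.

*Step 1. The curve.* For $j\ge0$ and $0\le i\le2^j$ put
$$u_{j,i}(t)=\max(0,\,2^{-j}-|t-i2^{-j}|),\qquad0\le t\le1.$$
Then
$$\sum_iu_{j,i}(t)=2^{-j},\qquad\sum_i i\,u_{j,i}(t)=t.\tag{10}$$
Number the pairs $(j,i)$ with $j\ge1$ lexicographically by $n=1,2,\dots$, and write $u_n=u_{j,i}$. Let $I_j$ be the set of numbers of the pairs with first entry $j$, and let $n_j=\min I_j$. Give the pair $(0,0)$ the number $0$, and put $I_0=\{0\}$.

For a set of positive integers $M=\{l_1<l_2<\cdots\}$, to be chosen in Step 3, define
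$$\gamma(t)=r\sum_{n\ge1}u_n(t)e_{l_{2n}}.$$
Let $\gamma_J$ be the part of this sum over $I_1\cup\dots\cup I_J$, with $\gamma_0=0$. These curves lie in $B(0,r/2)$, and $\gamma_J\to\gamma$ uniformly. Hence
$$d_J=\sup_t\|\nu_{\gamma_J(t)}-\nu_{\gamma(t)}\|\longrightarrow0.\tag{11}$$

Write $z[j,i]$ for the coordinate $z_{l_{2n}}$, where $n\ge1$ is the number of $(j,i)$. If $n\ge0$ is the number of $(j,i)$, put
$$\lambda_n(z)=\sum_p(p-2i)\,z[j+1,p],$$
the sum being over $0\le p\le2^{j+1}$ with $|p-2i|\le2$. This linear functional has norm at most $6$. When $u_n(t)>0$, the sum includes every $p$ with $u_{j+1,p}(t)>0$. It follows from (10) that
$$\lambda_n(\gamma_J(t))=r(t-i2^{-j})\qquad\text{if }u_n(t)>0\text{ and }j<J.\tag{12}$$

*Step 2. The cutoffs.* We choose numbers $\tau_1>\sigma_1>\tau_2>\cdots$ and nondecreasing Lipschitz functions $\theta_j,\kappa_j:[0,\infty)\to[0,1]$, all independent of $M$. Start with $\tau_1=\varepsilon r$.

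Given $\tau_j$, let $\theta_j$ equal $0$ on $[0,\sigma_j]$ and $1$ on $[\tau_j,\infty)$, and be affine in $\log s$ between them. Take $\sigma_j$ so small that
$$6s\,\theta_j'(s)\le\varepsilon2^{-j}.\tag{13}$$
Let $\kappa_j$ equal $0$ on $[0,\sigma_j/2]$ and $1$ on $[\sigma_j,\infty)$. Put $L_j=\sum_{i\le j}\operatorname{Lip}\theta_i+2\operatorname{Lip}\kappa_j$, and choose $0<\tau_{j+1}\le\sigma_j/2$ with
$$6(2^j+1)L_j\tau_{j+1}\le\varepsilon2^{-j}.\tag{14}$$

For a given $M$, define functions on $c_0$ by
$$\hat q_n=q_{l_{2n-1}},\qquad\Theta_j=\theta_j(\hat q_{n_j}),\qquad c_n=\kappa_j(\hat q_n)-\kappa_j(\hat q_{n+1})\qquad(n\in I_j,\ j\ge1).$$
The $c_n$ are nonnegative, and their sum over each $I_j$ is at most $1$.

*Step 3. The choice of coordinates.* We claim that $M$ can be chosen so that
$$\Phi_n(M):=\int_{\{u_n=0\}}\int c_n\,d|\nu_{\gamma(t)}|\,dt<\varepsilon2^{-n}\qquad(n\ge1),\tag{15}$$
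$$\int_0^1\int\Theta_J\,d|\nu_{\gamma_{J-1}(t)}|\,dt\le1/J\qquad(J\ge1).\tag{16}$$
The argument is of the kind used in the study of partial unconditionality (cf. [1], [17]). It rests on the Galvin–Prikry theorem [7]: if the infinite subsets of an infinite set of integers are divided into two Borel classes, then some infinite subset has all its infinite subsets in one class.

The function $\Phi_n$ is continuous in the product topology. Indeed, $c_n$ depends only on $l_{2n-1}$ and $l_{2n+1}$, and changing distant terms of $M$ changes $\gamma$ uniformly little.

Suppose that $l_1,\dots,l_{2n-2}$ and an infinite set $N_{n-1}$ of larger integers have been chosen, starting with $N_0=\mathbb N$. There is an infinite set $N=\{m_1<m_2<\cdots\}\subset N_{n-1}$ such that (15), for this $n$, holds either for all continuations of $l_1,\dots,l_{2n-2}$ within $N$ or for none.

To exclude the second case, fix $p$ and consider, for $a=1,\dots,p$, the continuations
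$$m_{2a-1},\ m_{2a},\ m_{2a+1},\ m_{2p+2},\ m_{2p+3},\ \dots.$$
If $u_n(t)=0$, the point $\gamma(t)$ is the same for all of them. The corresponding functions $c_n$ are
$$\kappa_j(q_{m_{2a-1}})-\kappa_j(q_{m_{2a+1}}),$$
and their sum over $a$ is at most $1$. Thus the $p$ values of $\Phi_n$ add up to at most $2$. For large $p$ one of them is less than $\varepsilon2^{-n}$, so the first case holds.

Choose $l_{2n-1}<l_{2n}$ in $N$, and put $N_n=\{m\in N:m>l_{2n}\}$. If $n=n_J$, take $l_{2n-1}$ large enough for (16). This is possible by dominated convergence, since $\gamma_{J-1}$ is already determined and the measures are carried by $c_0$. The claim follows, and we fix this $M$.

*Step 4. The test function.* Put $a_0=1$, and $a_n=\Theta_1\cdots\Theta_jc_n$ for $n\in I_j$, $j\ge1$. Then $\operatorname{Lip}a_n\le L_j$. Fix $J\ge1$ and define
$$w_n=a_n(1-\Theta_{j+1})\quad(n\in I_j,\ 0\le j<J),\qquad\varphi=\sum_{0\le n<n_J}w_n\lambda_n.$$

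For $j\ge1$, at points where $\Theta_j(1-\Theta_{j+1})\ne0$ we have $\hat q_{n_j}>\sigma_j$ and $\hat q_{n_{j+1}}<\sigma_j/2$. At such points $\sum_{I_j}c_n=1$. Consequently
$$\sum_{n<n_J}w_n=\sum_{j<J}\Theta_1\cdots\Theta_j(1-\Theta_{j+1})=1-\Theta_1\cdots\Theta_J.\tag{17}$$
For $n\in I_j$ we have $|\lambda_n|\le6\hat q_{n_{j+1}}$, which is at most $6\tau_{j+1}$ wherever $\Theta_{j+1}<1$. In particular,
$$|\varphi|\le6\tau_1=6\varepsilon r.\tag{18}$$

Differentiate $\varphi$ along any line with direction $h\in B$. By (14), the terms in which $a_n$ is differentiated contribute at most $\varepsilon$ in absolute value. The terms in which $\Theta_{j+1}$ is differentiated also contribute at most $\varepsilon$, by (13), the bound on $\lambda_n$, and $\sum_{I_j}a_n\le1$. Thus, almost everywhere on the line,
$$\Big|\partial_h\varphi-\sum_{n<n_J}w_n\lambda_n(h)\Big|\le2\varepsilon.\tag{19}$$
It follows that $\operatorname{Lip}\varphi\le7$.

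Now let $t\in(0,1)$ be not dyadic, and put $h=r^{-1}\gamma_J'(t)$. This vector has finite support and, because the norm is that of $c_0$, belongs to $B$. By (12), $\lambda_n(h)=1$ if $n<n_J$ and $u_n(t)>0$; this includes $n=0$. Therefore (17) and (19) give
$$|\partial_h\varphi-1|\le\omega_t:=2\varepsilon+\Theta_1\cdots\Theta_J+7\sum_{n<n_J,\ u_n(t)=0}w_n.$$

*Step 5. The contradiction.* By (17), $\omega_t\le8$. Also $w_n\le c_n$ for $n\ge1$. Using (15) and (16), we obtain
$$\int_0^1\!\int\omega_t\,d|\nu_{\gamma_J(t)}|\,dt\le8d_J+4\varepsilon+(1/J+d_{J-1})+7\varepsilon.$$
By (11), the right side is $11\varepsilon+o(1)$ as $J\to\infty$.

Apply 5.4 with $T=G'(\gamma_J(t))$ and $L=7$, and integrate over $t$. This gives
$$\langle\varphi,\,G(\gamma_J(1))-G(\gamma_J(0))\rangle\ge r\,(1-28\varepsilon-o(1)).$$
On the other hand, (18) and $\|G-F\|\le\varepsilon r$ bound the left side by $12\varepsilon r+14\varepsilon r$. Letting $J\to\infty$, we get $1\le54\varepsilon$, which is false. ∎

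6.2. REMARK. Since $r$ is arbitrary, the conclusion of 4.5 fails for $F$ at the origin. The failure is not caused by a lack of linear selections. Proposition 1.3, applied to a Lipschitz extension of $F$, gives Gâteaux smooth approximations whose derivatives near the origin are exact selections of $D^0_1F(0)$. What cannot be achieved, even with a small error, is norm continuity of the derivative, which gave us (11).

**7. A characterization of reflexivity.**

7.1. THEOREM. *Let $X$ have an unconditional finite-dimensional decomposition. The following statements are equivalent:*

(a) *$X$ is reflexive;*

(b) *every locally Lipschitz mapping from an open subset of $X$ into a Banach space is $C^1$-smoothable within its fans;*

(c) *for every convex open $\Omega\subset X$, every Banach space $Z$, every Lipschitz $H:\Omega\to Z$ and every $\eta>0$, there is $G\in C^1(\Omega,Z)$ such that*
$$\|G(x)-H(x)\|\le\eta,\qquad G'(x)h\in D_\Omega H(h)+\eta\|h\|B_Z\qquad(x\in\Omega,\ h\in X).$$

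*For an arbitrary separable $X$, statement (c) implies that $X^*$ is separable and that $X$ contains no copy of $c_0$.*

PROOF. Theorem 3.6 gives (a) ⇒ (b), and (b) ⇒ (c) is immediate.

Let $X$ be separable and satisfy (c). Approximating the norm within $1/4$ by a $C^1$ function, and composing with a suitable real function, we obtain a $C^1$ bump. A separable space with such a bump has a separable dual [5, Chapter II]. In particular, $X$ contains no copy of $\ell_1$.

Suppose that $X$ contains a copy of $c_0$. By Sobczyk's theorem [16, §2.f], this copy is complemented. Hence there are bounded operators $E:c_0\to X$ and $P:X\to c_0$ with $PE$ the identity. Take $F$ from 6.1, and put $\Omega=P^{-1}(U(0,1))$ and $H=F\circ P$. Then
$$D_\Omega H(Eh)\subset D^0_1F(0)(h).$$
If $G$ is given by (c) with $\eta\max(1,\|E\|)\le1/100$, then $G\circ E$ contradicts 6.1 with $r=1$. This proves the last assertion.

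Finally, a space with an unconditional finite-dimensional decomposition which contains neither $c_0$ nor $\ell_1$ is reflexive, by James's theorem in its form for decompositions [16, §§1.c, 1.g]. Thus (c) ⇒ (a). ∎

7.2. REMARK. Our arguments do not decide (b) for separable reflexive spaces in general, nor for nonreflexive spaces such as James's space, which has a separable dual and contains no copy of $c_0$. The range space in 6.1 is infinite-dimensional, and we make no claim about real functions on $c_0$.
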